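# Universal Tâtonnement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running a price-adjustment process on the unit box instead of the unit simplex adds one coordinate, the price level, which excess demand cannot detect. We ask whether sellers can use this coordinate, and show that it can replace both the auctioneer and the sellers' memories. For each number of commodities, we construct one deterministic tâtonnement process in which each new price is a fixed step function of that commodity's current price and the sign of its excess demand. From every positive initial price vector in the box, in every continuous economy with the usual boundary behavior, relative prices converge to a connected set of Walrasian equilibria. They converge to a single equilibrium if there are finitely many. No smoothness, genericity, or stability is assumed, and the Scarf economy is also covered. The proof rests on a combinatorial fact: a completely labeled simplex of log prices is a network through which sellers can communicate. The result concerns convergence, not efficiency.

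## 1 Introduction

In 1874, Léon Walras proposed that markets find equilibrium by trial and error [21]. Prices are announced, each market reports its excess demand, and each price is revised in light of that report. Following Goktas, Chura, Guneri, and Greenwald [7], we call a price-adjustment process **natural** if each price is revised using only the history of its own market. It is a **tâtonnement process** if it uses only the latest entry of that history:
$$p_j^{t+1}=g_j\big(p_j^t,\,z_j(p^t)\big).$$
A process is **universal** for a class of economies if it converges in all of them.

The classical tâtonnement converges under gross substitutes [1], but Scarf showed that it can cycle [16]. The general methods that followed, such as those of Scarf [17], Eaves [5], and Smale [18], need an auctioneer who sees every market. Saari and Simon [15] and Saari [14] showed that broad classes of mechanisms with limited information cannot be universal. Papadimitriou and Yannakakis [13] ruled out convergence in polynomial time.

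Goktas et al. [7] recently revisited natural processes by moving from the unit simplex to the unit box, where the zero vector is a Minty solution of every balanced economy. Their mirror extratâtonnement process has a best-iterate guarantee whenever excess demand is Bregman continuous along its path. A nonconstant homogeneous excess demand becomes arbitrarily steep near zero, so a collapsing price level endangers that guarantee.

This paper asks whether the price level can instead be put to work: *what can a tâtonnement process do with the coordinate that the box leaves free?* The answer is that it can be universal.

### 1.1 A Simplicial Framework for Tâtonnement

We make the sellers run Eaves' algorithm by themselves. There are three obstacles.

First, the sellers must communicate. A seller can send a bit by changing her price so as to flip the sign of another seller's excess demand. For prices to converge, such channels must be found ever closer to equilibrium, although excess demand is merely continuous. We show that the simplices visited by the algorithm already contain them.

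Second, a seller remembers nothing except her price. Shared information can be stored in the price level, which has no effect on excess demand. Private information must be stored in relative prices, where it may break the channels. We therefore use a protocol in which a seller objects by *not moving*.

Third, arbitrary initial prices give the sellers inconsistent memories and clocks. Sellers with inconsistent memories appear to one another as objectors, and so they restart. Clock errors amount to a change of units and need no correction.

### 1.2 Technical Contributions

**Simplicial Algorithms.** We prove that every completely labeled cell contains a broadcast network rooted at the numéraire (Lemma 3.1). By rotating the numéraire along an Eaves path, we obtain strongly connected networks that approach equilibrium together with the path (Theorem 3.2).

**Walrasian Economies.** We construct a tâtonnement process that converges from every initial price vector in every essential economy (Theorem 4.2). This class includes all exchange economies with continuous, strictly convex, strongly monotone preferences, and all economies with a regular positive equilibrium (Lemma 4.1). We then show that a process of this kind must use the price level (Proposition 4.5). Finally, we exhibit an economy in which neither mirror extratâtonnement nor any process obeying the law of supply and demand can converge without landing exactly on the equilibrium (Proposition 4.6). Related work is discussed in Appendix A.

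## 2 Preliminaries

**Notation.** There are $m\ge2$ commodities, indexed by $[m]$, each with one seller. We write $\mathbf 1$ for the all-ones vector and $e_j$ for a basis vector. Logarithms and exponentials act coordinatewise. The space of **relative log prices** is $X=\mathbb R^m/\mathbb R\mathbf 1$, and $[x]$ is the class of $x$. Unless stated otherwise, we represent a class by its member with $x_m=0$.

**Fields.** A **field** is a continuous map $f:X\to\mathbb R^m$ with $\min_j f_j(x)\le0$ for all $x$. Its **solution set** is $E(f)=\{x: f(x)\le0\}$. The **sign** $\sigma_j(x)$ is $1$ if $f_j(x)>0$, and $0$ otherwise.

Every zero of $[f]:X\to X$ lies in $E(f)$. We call $f$ **essential** if there is a bounded open $N\subset X$ such that $\partial N\cap E(f)=\emptyset$ and the Brouwer degree $\deg([f],N,0)$ is odd. If $f$ is essential, so is each translate $x\mapsto f(x-c)$.

**Triangulations.** The hyperplanes $x_i-x_j\in2^{-n}\mathbb Z$ cut $X$ into the Freudenthal triangulation $K_n$ (see [19]), which $K_{n+1}$ refines. A **cell**, or maximal simplex, of $K_n$ has vertices $[v^0],\dots,[v^{m-1}]$, where
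$$v^a=v^{a-1}+2^{-n}e_{\pi(a)}\qquad(a=1,\dots,m)$$
for a permutation $\pi$ of $[m]$. Since $[v^m]=[v^0]$, these vertices form a cycle. Each seller **owns** one edge of the cycle, along which only her price changes.

We extend the $K_n$ to a triangulation $\mathcal K$ of $X\times[0,\infty)$. Place $K_n$ at height $n$. For each simplex $\tau$ of $K_n$, in order of increasing dimension, cone the already triangulated boundary of $\tau\times[n,n+1]$ from its center. The result is locally finite and has rational vertices. Each simplex at heights at least $n$ projects into a cell of $K_n$.

## 3 Simplicial Algorithms

Proofs for this section appear in Appendix B.

### 3.1 Networks and their Properties

A **link** from seller $i$ to seller $j\ne i$ is a pair $q,q'\in\mathbb Q^m$, with $q_m=0$, that differs exactly in coordinate $i$. Its **length** is $|q_i'-q_i|$. It is **valid** if $\sigma_j(q)=0$ and $\sigma_j(q')=1$. A **network** is a set of links, at most one per ordered pair, forming a strongly connected digraph on $[m]$. It is valid if all its links are.

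Given a **numéraire** $k\in[m]$, the **label** of $\sigma\in\{0,1\}^m$ is the least $j\neq k$ with $\sigma_j=0$, or $k$ if there is none. Since $f$ is a field,
$$\sigma(x)\text{ has label }j\quad\Longrightarrow\quad f_j(x)\le0. \tag{1}$$

**Lemma 3.1 (Completely Labeled Cells Broadcast).** *Assign vectors in $\{0,1\}^m$ to the vertices of a cell so that, with numéraire $k$, all $m$ labels occur. For $i\ne j$, draw an arc $i\to j$ if coordinate $j$ differs between the ends of the edge owned by $i$. Then every seller is reachable from $k$.*

Each arc gives a link: take $q$ to be the end at which coordinate $j$ is $0$, and $q'=q\pm2^{-n}e_i$ to be the other end. Thus $m$ completely labeled cells, one for each numéraire, give a network. It is valid if the assigned vectors are the true signs.

### 3.2 Global Convergence of the Homotopy Algorithm

Our algorithm asks **queries** $(y,j)$, with $y\in\mathbb Q^m$ and $y_m=0$, whose correct answer is $\sigma_j(y)$. It proceeds in trials.

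To label a vertex $(y,h)$ of $\mathcal K$, it asks all $m$ queries at $y$ and uses the numéraire $1+(\lfloor h\rfloor\bmod m)$. If a vertex recurs within a trial, the queries are repeated but the first answers are kept. A **door** is an $(m-1)$-simplex carrying all $m$ labels. A **room** is an $m$-simplex containing a door. Every room has exactly two doors.

> **Algorithm 1: Homotopy with a Rotating Numéraire**
>
> **Input:** a network $G_0$, which is the initial **current network**.
>
> Fix a list in which every triple $(n,\tau,R)$, with $n,R\in\mathbb N$ and $\tau$ a cell of $K_n$, appears infinitely often. For each entry, run the following **trial**.
>
> 1. Label the vertices of $\tau\times\{n\}$. If it is not a door, end the trial. Otherwise enter the room above it.
> 2. Label the room's new vertex and find its other door. End the trial if that door lies at height $n$ or has a vertex $(y,h)$ with $\|y\|>R$.
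> 3. If this is the trial's first door lying at some integer height $h\ge n+m-1$, replace the current network. The new one is obtained by Lemma 3.1 from the trial's first doors at heights $h-m+1,\dots,h$.
> 4. Pass through the door into the next room, and return to step 2.

Duplicate links in step 3 are removed in a fixed way. For each link $(q,q')$ created there, the algorithm queried $q$ when it labeled the corresponding vertex. The index of that query is the link's **anchor**. Links of $G_0$ have no anchor.

The algorithm is well defined for any sequence of answers, correct or not.

**Theorem 3.2 (Convergence of Queries and Networks).** *Let $f$ be essential, and suppose that all but finitely many answers given to Algorithm 1 are correct. Let $y^1,y^2,\dots$ be its query points.*

1. *The sequence $(y^r)$ is bounded, $y^{r+1}-y^r\to0$, and all its limit points lie in $E(f)$.*
2. *The current network is replaced infinitely often. Its link lengths tend to zero and its anchors tend to infinity.*

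Running the algorithm with correct answers shows, in particular, that every essential field has a valid network.

## 4 Walrasian Economies

Proofs for this section appear in Appendix C.

### 4.1 Essential Economies

An **economy** is a continuous excess demand function $z:\mathbb R^m_{++}\to\mathbb R^m$ satisfying the axioms of a competitive economy in [7]:

- $z(\lambda p)=z(p)$ for all $\lambda>0$;
- $p\cdot z(p)\le0$ (weak Walras' law);
- $z(p)\le0$ implies $p\cdot z(p)=0$.

A positive price vector is then a Walrasian equilibrium iff $z(p)\le0$, or equivalently $z(p)=0$. The map $f(x)=z(e^x)$ is a field whose solutions are the equilibria. The economy is **essential** if this field is.

**Lemma 4.1 (Standard Economies are Essential).** *An economy is essential if any one of the following holds.*

*(a) $z$ is bounded below, and $\max_j z_j(p)\to\infty$ as $p/\|p\|_1$ approaches the boundary of the simplex.*

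*(b) $z$ extends continuously to $\mathbb R^m_+\setminus\{0\}$, with $z_j(p)>0$ whenever $p_j=0$.*

*(c) $z$ is $C^1$ near some positive equilibrium at which its Jacobian has rank $m-1$.*

Condition (a) holds in every exchange economy with continuous, strictly convex, strongly monotone preferences on $\mathbb R^m_+$ and a positive total endowment [11, Proposition 17.B.2]. The Scarf economy satisfies (c), because its Jacobian at $\mathbf 1$ is a nonzero skew-symmetric $3\times3$ matrix.

A **sign rule** is a tâtonnement process of the form
$$p_j^{t+1}=g_j\big(p_j^t,\ \sigma_j(\ln p^t)\big).$$
A **ladder** is a subset of $(0,1]$ whose only accumulation point is $0$, and its elements are **rungs**. A **ladder rule** is a sign rule in which each seller has a ladder, rounds her current price down to a rung, and chooses a new rung as a function of that rung and her sign.

**Theorem 4.2 (Universal Tâtonnement).** *For every $m\ge2$ there is a ladder rule with the following property. In every essential economy, from every $p^0\in(0,1]^m$, the limit points of $p^t/\|p^t\|_1$ form a nonempty, compact, connected set of positive Walrasian equilibria.*

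*In particular, $z(p^t)\to0$. If there are finitely many equilibria up to scale, then $p^t/\|p^t\|_1$ converges to one of them.*

The next two subsections construct the rule.

### 4.2 Polls

We first describe a protocol for sellers who act in synchronous **rounds** and have one bit of memory. In each round, every seller $l$ posts a log price $a_l$, called her **position**, and one designated **observer** $j$ learns $\sigma_j(a)$. Some sellers may be **absent**, in which case they hold arbitrary constant positions. Each present seller is **marked** or **unmarked**.

Let $G$ be a network, and let $\rho$ be half the length of its shortest link. A **poll** on $G$ makes $m$ passes through the links. A link $(q,q')$ from $i$ to $j$ takes two rounds, both with observer $j$.

- An unmarked seller $l$ posts $q_l$ in the first round and $q_l'$ in the second.
- A marked seller $l$ posts $q_l+\rho$ in either round.
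- The observer, if present, becomes marked if she sees $1$ in the first round or $0$ in the second.

Marks are never erased during a poll. The offset $\rho$ ensures that a seller's position reveals her mark. It may also destroy valid links, but the outcome is unaffected.

**Lemma 4.3 (Polls are Unanimous).** *If $G$ is valid and all sellers are present and initially unmarked, then nobody becomes marked. In every other case, all present sellers are marked at the end of the poll.*

### 4.3 The Ladder Tâtonnement Process

**Nodes.** A **node** is a triple consisting of a network $G_0$, a copy number in $\mathbb N$, and a finite bit string $b$. It is a **root** if $b$ is empty. Its two **children** are obtained by appending a bit to $b$.

If $b$ has length $r-1$, running Algorithm 1 from $G_0$ with answers $b$ determines query points $y^1,\dots,y^r$, a pending query $(y^r,j^r)$, and a current network. Enumerate all nodes as $\omega_1,\omega_2,\dots$, with each node preceding its children.

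**Blocks.** Rounds are grouped into consecutive finite **blocks**, one for each node. Every seller is always at some node. In block $\nu$, the sellers at $\omega_\nu$ are present and do the following.

1. **Test.** Hold a poll on the current network. A seller who ends it marked moves to the first root after $\omega_\nu$.
2. **Query.** Hold one round at $y^r$ with observer $j^r$, who becomes marked if she sees $1$.
3. **Announce.** Hold a second poll, starting with these marks. Each seller then moves to the child obtained by appending $1$ if she is marked, and $0$ otherwise.

A seller erases her mark whenever she changes node. Until her new node's block begins, she is absent and posts her coordinate of that node's pending query point.

To avoid large price movements, we insert rounds without an observer into both polls. Before each use of a link with anchor $r'$, we insert rounds at $y^r,y^{r-1},\dots,y^{r'}$. After it, we insert the same rounds in reverse. In any round "at $y$", a present seller $l$ posts $y_l$ if unmarked and $y_l+\rho$ if marked.

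During block $\nu$, we allow a seller to be at $\omega_\nu$ with either mark. We also allow her to be unmarked at a later node that is the first root after $\omega_\nu$ or a child of one of $\omega_1,\dots,\omega_\nu$. These possibilities are finite in number, and the moves above lead only to allowed possibilities.

**Dates.** Number all rounds $u=1,2,\dots$, and let $A_u$ be the largest absolute value of an allowed position in round $u$. Choose integers with
$$s_u\ge2A_u+2,\qquad s_{u+1}>s_u+2u.$$
Round $u$ occupies the **dates** $s_u,\dots,s_{u+1}-1$. Its observation is made at date $s_u+u$, and any change of node is made at its last date. Signs seen at other dates are ignored.

A seller's **state** consists of a date, an allowed node, and a mark. At each time step, she uses her sign as just described and advances her date by one.

**Prices.** Let $\lambda_\nu=(\ln\pi_\nu)/\pi_\nu$, where $\pi_\nu$ is the $\nu$-th odd prime. Then $\lambda_\nu\in(0,1)$ and $\lambda_\nu\to0$. By unique factorization and the irrationality of nonzero integer powers of $e$, the numbers $1,\ln2,\lambda_1,\lambda_2,\dots$ are linearly independent over $\mathbb Q$.

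A seller with date $s$, node $\omega_\nu$, and position $a$ charges
$$2^{-s}\exp(\lambda_\nu+a). \tag{2}$$
Since $a$ is rational, this price determines $s$, $\nu$, and $a$, and hence the mark. It is at most $e^{-(\ln2-1/2)s}$, and each date has finitely many states. The prices (2) therefore form a ladder for each seller.

Finally, $g_j$ rounds seller $j$'s price down to a rung, decodes her state, performs one time step, and returns the price (2) of the new state. This is a ladder rule, and it depends only on $m$.

**Remark 4.4 (Speed).** This rule is extremely slow, largely because it reserves a block for every node. Sellers with memory and a common starting time can do better. They test networks until one passes, and then run Algorithm 1 at a cost of at most $2m^3$ steps per query. Its unending trial visits $O(2^{n(m-1)})$ rooms before reaching height $n$. By (1), if $z$ is locally Lipschitz, this natural process posts prices with $\max_j z_j\le\varepsilon$ within $O(\varepsilon^{1-m})$ steps. The constant depends on the economy.

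### 4.4 Limits of Price-Adjustment Processes

Under our rule, nominal prices converge to the Minty solution $0$ while relative prices approach equilibrium. Every universal ladder rule has to behave this way, even in the simplest economies.

**Proposition 4.5 (The Price Level is Needed).** *For $\alpha$ in the interior of the simplex, consider the Cobb–Douglas economy $z_j(p)=\alpha_j\|p\|_1/p_j-1$, whose equilibrium is $\alpha$. Fix a sign rule and an initial price vector. For all but countably many $\alpha$:*

1. *If the rule is scale invariant, i.e., $g_j(p,\sigma)=c_j(\sigma)\,p$ with $c_j(\sigma)>0$, then relative prices do not converge to $\alpha$.*
2. *If it is a ladder rule and relative prices converge to $\alpha$, then $p^t\to0$.*

Our rule also violates the **law of supply and demand**, under which a price never falls when its excess demand is positive and never rises when it is negative. The next result explains why.

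It also applies to mirror extratâtonnement on the box with any separable strictly convex kernel and any step size. That process has the form
$$\hat p_j^{\,t}=M_j\big(p_j^t,z_j(p^t)\big),\qquad p_j^{t+1}=M_j\big(p_j^t,z_j(\hat p^{\,t})\big), \tag{3}$$
where $M_j(p,\cdot)$ is nondecreasing and $M_j(p,0)=p$.

**Proposition 4.6 (A Repelling Equilibrium).** *There is a smooth three-commodity economy, satisfying Lemma 4.1(a) and having a unique equilibrium up to scale, with the following property. Suppose a process obeys the law of supply and demand or has the form (3). If its posted relative prices, including any half steps, converge to equilibrium, then some $p^t$ is an exact equilibrium.*

## 5 Discussion

Tourky and Yannelis [20, Lemma 4.4 and Theorem 2] recently gave a deterministic process whose limit points, from any initial price, form a connected set of free-disposal equilibria. Their process is run by a statistician who retains every past price and excess demand vector and solves a fitted economy at each step. Theorem 4.2 reaches the same kind of conclusion with no central agent and no state besides the current prices. Each seller observes one bit per step.

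Their class of economies is broader in two respects: it allows set-valued excess demand and equilibria with free goods. Our theorem does not cover economies whose equilibria all have a zero price, and so it does not cover every competitive economy of [7]. The seller of a free good may never see her sign change, in which case no valid network exists. We leave this case open.

## 6 Conclusion

On the unit box, one tâtonnement process converges in every continuous economy with standard boundary behavior. Because the initial prices are arbitrary, it also recovers after any finite number of shocks to prices or to the economy. We do not propose it as a description of how sellers behave. It shows that restricting each seller to her own price and excess demand is, by itself, no obstacle to global convergence.

## Appendix A: Related Work

**Algorithms for Walrasian Economies.** The processes of Smale [18], Kamiya [10], and Herings [8] converge under regularity or genericity assumptions and coordinate across markets. Natural processes have been analyzed under structural assumptions such as weak gross substitutes [3], and under the conditions of [7]. Saari's impossibility theorem [14] concerns mechanisms that use a bounded amount of market information. It does not apply to our rule, which is discontinuous and whose nominal prices accumulate unbounded information. The first case of Proposition 4.6 is a discrete-time version of the instability studied by Gale [6].

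**Simplicial Algorithms.** Following doors through a labeled complex goes back to Scarf [17]. Following them through ever finer triangulations is due to Eaves [5], and the parity argument in Appendix B is standard. What we add is Lemma 3.1 and the rotating numéraire, which make the path supply its own communication network.

**Distributed Dynamics.** Communicating through one's effect on other players' payoffs is a known idea in completely uncoupled learning. Babichenko [2] obtains convergence to pure Nash equilibria in generic finite games, where every player affects every other. Convergence from arbitrary states is Dijkstra's self-stabilization [4], studied for games by Jaggard et al. [9]. Encoding a computation in a real state variable is also well known (e.g., [12]). Here the encoding variable is itself the action, and the communication must take place within a vanishing distance of equilibrium.

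## Appendix B: Omitted Proofs for Section 3

**Proof of Lemma 3.1.** Suppose the set $S$ of sellers unreachable from $k$ is nonempty. Note that $k\notin S$. At each vertex, consider the set $\{j\in S:\sigma_j=0\}$.

This set is empty at the vertex labeled $k$. At the vertex labeled $j\in S$, its least element is $j$. It thus takes at least $|S|+1\ge2$ distinct values around the cycle, and so changes across at least $|S|+1$ edges.

Members of $S$ own only $|S|$ edges. Some seller outside $S$ therefore has an arc into $S$, a contradiction. ∎

**Proof of Theorem 3.2.** In $X\times[n,\infty)$, each room has two doors. A door at height $n$ lies in one room, and every other door lies in two. A trial therefore never repeats a room. To move between the slabs below and above an integer height, it must pass through a door at that height.

*Step 1: some trial never ends.* Suppose all trials end. Then every triple is eventually tried with only correct answers, so consider the correct labeling of $\mathcal K$.

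Let $N$ witness that $f$ is essential, and put $c=\min_{x\in\partial N}\max_jf_j(x)>0$. Choose $n$ such that $\|f(x)-f(x')\|_\infty<c$ whenever $x\in\partial N$ and $x,x'$ lie in a common cell of $K_n$.

Let $x\in\partial N$, and let $j^*$ maximize $f_j(x)$. Consider a simplex in $X\times[n,\infty)$ that contains a point above $x$. By (1), each of its labels $j$ satisfies
$$f_j(x)<c\le f_{j^*}(x). \tag{4}$$
The label $j^*$ is therefore missing. Hence no such door or room meets $\partial N\times[n,\infty)$.

Define $\theta:X\to\mathbb R^m$ to be affine on each cell of $K_n$, with value $e_j$ at a vertex whose label at height $n$ is $j$. For $x\in\partial N$, we have $\theta_{j^*}(x)=0$. Choose $j$ with $\theta_j(x)>0$. By (4), for all $\beta\in[0,1]$, coordinate $j^*$ of $(1-\beta)f(x)-\beta\theta(x)$ exceeds coordinate $j$. Homotopy invariance gives
$$\deg([-\theta],N,0)=\deg([f],N,0).$$

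The zeros of $[-\theta]$ are exactly the barycenters of the completely labeled cells, and each has local degree $\pm1$. Thus $N\times\{n\}$ contains an odd number of doors.

Choose $R$ bounding $N$. A correctly answered trial from one of these doors stays above $N$, so it can end only at a different one of them. Paths are reversible, so they pair up these doors. This contradicts their odd number.

*Step 2: the unending trial converges.* This trial stays above a bounded subset of $X$ and repeats no room. By local finiteness, its height tends to infinity, and the diameters of the rooms' projections tend to zero. Consecutive query points are projections of vertices of a common room. Thus $(y^r)$ is bounded and $y^{r+1}-y^r\to0$.

Only finitely many vertices receive incorrect answers. By (1), every sufficiently late room has, for each $j$, a vertex at which $f_j\le0$. By continuity, every limit point of $(y^r)$ lies in $E(f)$.

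Finally, the trial passes through a door at every sufficiently large integer height $h$. The network created there has link lengths at most $2^{-(h-m+1)}$. Its anchors are indices of queries made at heights at least $h-m+1$, so they tend to infinity with $h$. ∎

## Appendix C: Omitted Proofs for Section 4

**Proof of Lemma 4.1.** In cases (a) and (b), we claim that for all $x$ outside a bounded subset of $X$ there are $i,j$ with
$$x_j<x_i,\qquad f_j(x)>\max\{f_i(x),0\}.$$

In case (a), suppose $z\ge-B\mathbf 1$ with $B>0$. Weak Walras' law gives $z_i\le(m-1)B$ for every most expensive commodity $i$. Take such an $i$, and let $j$ maximize excess demand.

In case (b), compactness shows that near the boundary every cheapest commodity has positive excess demand. Take $j$ to be cheapest, and take any $i$ with $z_i\le0$.

Now coordinate $j$ of $(1-\beta)f(x)-\beta x$ exceeds coordinate $i$ for every $\beta\in[0,1]$. A large ball therefore has no equilibrium on its boundary, and on it $[f]$ has the degree of $-\mathrm{id}$, which is $\pm1$.

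In case (c), the function $p\cdot z(p)$ is maximized at the equilibrium $p^*$, where $z=0$. Hence $(p^*)^\top Dz(p^*)=0$. The range of $Dz(p^*)$ is then the hyperplane orthogonal to $p^*$, which does not contain $\mathbf 1$. So the derivative of $[f]$ is invertible there, and a small ball has degree $\pm1$ and no equilibrium on its boundary. ∎

**Proof of Lemma 4.3.** In the first case, the posted vectors are exactly the vectors $q,q'$ of valid links, so nobody becomes marked.

In any other case, suppose a pass creates no mark although the set $U$ of present, unmarked sellers is nonempty.

If $U=[m]$, then the pass verified every link. Since marks are never erased, this is the first case, a contradiction.

Otherwise, strong connectivity gives a link from some $i\notin U$ to some $j\in U$. Sellers outside $U$ do not move between its two rounds. Neither do sellers in $U$, since $q$ and $q'$ differ only in coordinate $i$. Thus $j$ sees the same sign twice and becomes marked, again a contradiction.

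Each pass therefore creates a mark until $U$ is empty, and $m$ passes suffice. ∎

**Proof of Theorem 4.2.** From time $1$ on, all prices are rungs. Seller $l$'s date at time $t$ is $t+d_l$ for a constant integer $d_l$. By (2),
$$\ln p^t=-(t\ln2)\mathbf 1-(\ln2)d+\xi^t, \tag{5}$$
where $\xi_l^t$ is seller $l$'s position plus the number $\lambda_\nu$ of her node. By homogeneity,
$$z(p^t)=\tilde f(\xi^t),\qquad\text{where }\tilde f(x)=f\big(x-(\ln2)d\big).$$
The field $\tilde f$ is essential. Below, validity and correctness refer to $\tilde f$.

*Step 1: rounds become synchronous.* Let $D=\max_{l,l'}|d_l-d_{l'}|$, and consider a round $u\ge D$. When its observer has date $s_u+u$, every seller has a date in round $u$. Each still has the node and mark with which she entered that round, because only the observer changes her mark within a round.

From some block on, nodes and marks therefore evolve exactly as in synchronous rounds with field $\tilde f$. The present sellers share the same $\lambda_\nu$, and subtracting it from all coordinates changes no sign. Lemma 4.3 thus applies. We consider only these late blocks, which all sellers enter unmarked.

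*Step 2: the sellers reach a common node.* Suppose no block has all sellers present. Each seller is present when her node's block arrives. By Lemma 4.3, she fails its test and moves to the next root. She then fails at that root, and at every later root in turn. So all sellers are present at every sufficiently late root, a contradiction.

Once all sellers are present in a block, Lemma 4.3 gives them the same outcome in each poll. They share a node from then on.

*Step 3: the tests eventually succeed.* When all sellers are present, a test succeeds exactly when the current network is valid. In that case, the second poll marks everyone if the queried sign is $1$, and nobody otherwise. The appended answer is therefore correct.

Suppose the sellers fail a test after reaching a common node. They then try successive roots until they reach one whose network is valid. This happens because a valid network exists by Theorem 3.2 and belongs to infinitely many roots. From that root on, by induction, all answers are correct and all networks are valid, so no test fails again.

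In either case, the sellers eventually follow one infinite branch of nodes, on which all but finitely many answers are correct. Theorem 3.2 applies to the query points $(y^r)$ and networks of this branch.

*Step 4: prices converge.* Let $c^u$ be the vector of positions prescribed in round $u$ for unmarked sellers at the common node. Once every link has an anchor, $c^u$ is either a point $y^{r'}$, with $r'$ between an anchor and the index of the pending query, or within one link length of such a point.

Because of the inserted rounds, consecutive vectors $c^u,c^{u+1}$ are equal, are consecutive query points, or are the two ends of a link. By Theorem 3.2, the sequence $(c^u)$ is bounded, $c^{u+1}-c^u\to0$, and its limit points lie in $E(\tilde f)$.

Let $u(t)$ be seller 1's round at time $t$. The lengths of the rounds tend to infinity, so eventually all sellers are within one round of $u(t)$. The offsets $\rho$ and $\lambda_\nu$ tend to zero along the branch. Hence
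$$\xi^t-c^{u(t)}\to0.$$
It follows that $(\xi^t)$ is bounded, has steps tending to zero, and has all its limit points in $E(\tilde f)$.

A bounded sequence in $\mathbb R^m$ whose steps tend to zero has a nonempty, compact, connected set of limit points. By (5), the limit set of $p^t/\|p^t\|_1$ is a continuous image of this set and consists of positive equilibria. The remaining assertions follow from the continuity of $z$ and from connectedness. ∎

**Proof of Proposition 4.5.** From a fixed start, a sign rule can reach only countably many price vectors, whatever signs it sees. Exclude every $\alpha$ proportional to one of them, and suppose that relative prices converge to $\alpha$.

In case 1, $[\ln p^t]$ moves by one of finitely many vectors at each step. It is therefore eventually constant, so some $p^t$ is proportional to $\alpha$, a contradiction.

In case 2, suppose $p^t\not\to0$. Since $\alpha$ is positive, some subsequence is bounded away from zero in every coordinate. It takes only finitely many values, so one of them is proportional to $\alpha$, a contradiction. ∎

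**Proof of Proposition 4.6.** Represent $[\ln p]$ by the vector $x\in\mathbf 1^\perp$, and put $w=p/\|p\|_1$. Let $\phi(x)$ be the rotation of $x$, within the plane $\mathbf 1^\perp$, through an angle depending smoothly on $\|x\|$. Take the angle to be $0$ for $\|x\|\le1$ and $\pi$ for $\|x\|\ge2$. Define
$$z(p)=\phi(x)-\big(w\cdot\phi(x)\big)\mathbf 1.$$
This economy satisfies $p\cdot z(p)=0$, and its only equilibrium is $x=0$. For $\|x\|\ge2$, we have $z_j=w\cdot x-x_j$. Also,
$$w\cdot x=\ln\sum_le^{x_l}+\sum_lw_l\ln w_l\ge\max_lx_l-\ln3.$$
This gives condition (a).

Suppose the process converges but no $p^t$ is an equilibrium. Eventually every posted vector satisfies
$$z_j(p)=\ln p_j-w\cdot\ln p,\qquad w_j\in[0.3,0.4]\quad\text{for all }j.$$
We show that from then on the highest price never falls and the lowest never rises. Their ratio then cannot tend to $1$, a contradiction.

Write $p=p^t$. Let $i$ be a most expensive commodity, $k$ a cheapest one, and $j$ the third. Put $\gamma=\ln(p_i/p_k)>0$. Then
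$$-\tfrac34\gamma\le z_k(p)\le z_j(p)\le z_i(p)\le\tfrac34\gamma,\qquad z_k(p)<0<z_i(p).$$
This settles the case of the law of supply and demand.

Under (3), we have $\hat p_i\ge p_i$ and $\hat p_k\le p_k$, so $z_i(\hat p)-z_k(\hat p)\ge\gamma$. If $z_i(\hat p)\ge0$, then $p_i^{t+1}\ge p_i$. Otherwise $z_k(\hat p)<-\gamma$, and Walras' law gives
$$z_j(\hat p)>\frac{\hat w_k}{\hat w_j}\,\gamma\ge\tfrac34\gamma\ge z_j(p).$$
Monotonicity of $M_j$ gives $p_j^{t+1}\ge\hat p_j$. Moreover $\hat p_j>\hat p_i\ge p_i$, because $z_j(\hat p)>z_i(\hat p)$. So the highest price does not fall.

Likewise, if $z_k(\hat p)\le0$, then $p_k^{t+1}\le p_k$. Otherwise $z_i(\hat p)>\gamma$, so $z_j(\hat p)<-\tfrac34\gamma\le z_j(p)$, and $p_j^{t+1}\le\hat p_j<\hat p_k\le p_k$. So the lowest price does not rise. ∎
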